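\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{Restricted Isometries of Fixed Order and Large Distortion\\ Beyond the Gilbert--Varshamov Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds for the RIP constants of Gaussian matrices have been proposed as a fundamental limit of sparse recovery. We ask how far an arbitrary real $n\times N$ matrix can go past this limit when the order $s$ is fixed and the distortion $\delta$ is close to $1$. The natural benchmark is the Gilbert--Varshamov bound, obtained by normalizing Gaussian columns and deleting the bad ones. For every fixed $s\ge3$, every $\delta$ close enough to $1$ and all large $n$, we construct matrices with exponentially more columns than this bound provides. For $s\ge4$ our gain in the exponent is small. For $s=3$ we find the optimal exponent and the order of its first correction: with $k=\frac12\log\frac1{1-\delta}$ large and $n\ge k^2$, the largest possible $N$ satisfies
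\[
\tfrac1n\log N=k-\Theta(\log k).
\]
Gaussian matrices reach about $k/3$, and the Gilbert--Varshamov bound about $k/2$. The converse half of this result is a lower bound for RIP constants that holds for every matrix and improves on sphere packing.
\end{abstract}

\section{Introduction}
In compressed sensing, a sparse vector $v\in\R^N$ is observed through $n<N$ linear measurements $\Phi v$. The usual measure of the quality of $\Phi$ is the Restricted Isometry Property (RIP) \cite{CT}, which asks that
\begin{equation}\label{eq:rip}
(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2
\end{equation}
for every $v$ with at most $s$ non-zero entries. The left inequality matters whatever decoder is used, since it determines how much noise is needed to confuse two sparse signals.

Li, Xu and Gu \cite{LXG} bounded the RIP constants of a Gaussian matrix from below, treating the two sides of \eqref{eq:rip} separately. They read their bounds as a fundamental limit and deduced that $\Omega(s\log(N/s))$ Gaussian measurements are needed. This order of growth is necessary for every matrix \cite{FPRU}. The dependence on $\delta$, however, might be a feature of the Gaussian ensemble.

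We study this dependence for fixed $s$ and $N=e^{Rn}$. Here the RIP constants of Gaussian matrices are now known exactly \cite{DJPY}. Two routine operations improve them: normalizing the columns, and deleting one column from each badly conditioned $s$-tuple. The outcome is the Gilbert--Varshamov (GV) bound for the problem. For $s=2$ it is the classical existence bound for spherical codes, of which we know no exponential improvement.

We show that the GV bound can be exceeded exponentially at every fixed order $s\ge3$, provided that $\delta$ is close enough to $1$. At order three we also prove a nearly matching lower bound for all matrices. As $N\to\infty$ and then $\delta\to1$, an optimal matrix of order three needs one third as many measurements as a Gaussian matrix, and half as many as the GV bound asks for.

\subsection{Notations}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $c_s,C_s$ positive constants depending only on $s$; their values may change from line to line. A matrix is \emph{normalized} if its columns are unit vectors. We write $\Psi_s$ for the set of $s$-sparse unit vectors, $H$ for Shannon entropy and $h$ for differential entropy.

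\subsection{Organization}
Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares them with earlier work. Sections~\ref{sec:constr} and~\ref{sec:lower} treat order three. Section~\ref{sec:gv} derives the GV bound and Section~\ref{sec:all} improves it. Section~\ref{sec:disc} discusses the range of distortions and what remains open. The appendices contain two known tools.

\section{Main Results}\label{sec:main}
As in \cite{LXG}, we keep the two sides of \eqref{eq:rip} apart.

\begin{defi}
The RIP constant $\delta_s(\Phi)$ is the least $\delta$ for which \eqref{eq:rip} holds for all $s$-sparse $v$. We also put
\[
\lambda_s^-(\Phi)=\min_{v\in\Psi_s}\|\Phi v\|^2,\qquad
\lambda_s^+(\Phi)=\max_{v\in\Psi_s}\|\Phi v\|^2,\qquad
\sigma_s(\Phi)=\sqrt{\lambda_s^-(\Phi)}.
\]
\end{defi}

The one-sided constants of \cite{LXG} are $\delta_s^-=1-\lambda_s^-$ and $\delta_s^+=\lambda_s^+-1$. An upper bound for $\sigma_s$ is therefore a lower bound for the RIP constant. The best scalar multiple of $\Phi$ has $\delta_s=(\kappa-1)/(\kappa+1)$, where $\kappa=\lambda_s^+/\lambda_s^-$.

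We first record the benchmark. The function
\[
f_s(\lambda)=\lambda\Big(\frac{s-\lambda}{s-1}\Big)^{s-1}
\]
increases from $0$ to $1$ on $[0,1]$ and decreases to $0$ on $[1,s]$. For $R>0$, let $\alpha_s^-(R)<1<\alpha_s^+(R)$ be the two solutions in $[0,s]$ of $f_s(\lambda)=e^{-2(s-1)R}$. Then
\begin{equation}\label{eq:alpha}
e^{-1}e^{-2(s-1)R}\le\alpha_s^-(R)\le e^{-2(s-1)R},\qquad \lim_{R\to\infty}\alpha_s^+(R)=s .
\end{equation}

\begin{prop}[GV bound]\label{prop:gv}
Fix $s\ge2$ and $0<R'<R$. For all large $n$ there is a normalized $n\times N$ matrix with $N\ge e^{R'n}$ in which any $s$ columns have Gram determinant at least $e^{-2(s-1)R}$. It satisfies $\alpha_s^-(R)\le\lambda_s^-\le\lambda_s^+\le\alpha_s^+(R)$.
\end{prop}

At order three this gives $\sigma_3$ of order $e^{-2R}$. Our first theorem halves the exponent.

\begin{thm}\label{thm:constr}
There are absolute constants $c,R_0>0$ with the following property. For $R\ge R_0$ and $n\ge R^2$, there is a normalized $n\times N$ matrix $\Phi$ with $N\ge e^{Rn}$ and
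\[
\sigma_3(\Phi)\ge c\,\frac{e^{-R}}{R}.
\]
\end{thm}

Sphere packing gives $\sigma_3\le\sigma_2\le3e^{-R}$, so the exponent is optimal. The loss of a power of $R$ is also unavoidable.

\begin{thm}\label{thm:lower}
There are absolute constants $C,R_0>0$ with the following property. For $R\ge R_0$, every normalized $n\times N$ matrix $\Phi$ with $N\ge e^{Rn}$ satisfies
\[
\sigma_3(\Phi)\le C\,\frac{e^{-R}\sqrt{\log R}}{R^{1/4}}.
\]
\end{thm}

\begin{cor}[Optimal rate at order three]\label{cor}
Let $N_3(n,\delta)$ be the largest number of columns of a real matrix with $n$ rows and $\delta_3\le\delta$. Put $k=\frac12\log\frac1{1-\delta}$. If $k$ exceeds an absolute constant and $n\ge k^2$, then
\[
k-\log k-C\le\frac{\log N_3(n,\delta)}n\le k-\frac14\log k+\frac12\log\log k+C .
\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:constr} with $R=k-\log k-C$ gives a normalized $\Phi$ with $\lambda_3^-\ge3e^{-2k}=3(1-\delta)$. As $\lambda_3^+\le3$, we have $\delta_3(\Phi/\sqrt3)\le\delta$. Conversely, a matrix with $\delta_3\le\delta$ has columns of norm at most $\sqrt2$, so normalizing it gives $\sigma_3\ge e^{-k}/\sqrt2$. Put $R=\frac1n\log N$. If $R\le k/2$ there is nothing to prove. Otherwise Theorem~\ref{thm:lower} gives $e^{-k}\le Ce^{-R}k^{-1/4}\sqrt{\log k}$.
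\end{proof}

Our last theorem covers every order above two.

\begin{thm}\label{thm:all}
Fix $s\ge3$ and put $\beta=s-2+\frac1{s-1}$. There are $c_s,R_s>0$ with the following property. Let $R\ge R_s$, and let
\[
\gamma=\begin{cases}c_s&\text{if $s$ is odd},\\ c_se^{-2\beta R}&\text{if $s$ is even}.\end{cases}
\]
For all large $n$ there is a normalized $n\times N$ matrix with $N\ge e^{(R+\gamma)n}$ and
\[
\lambda_s^-\ge\alpha_s^-(R),\qquad
\frac{\lambda_s^+}{\lambda_s^-}\le\frac{\alpha_s^+(R)}{\alpha_s^-(R)} .
\]
\end{thm}

So the value of $\delta_s^-$ given by the GV bound, and the value of $\delta_s$ that it gives after rescaling, can be kept with $e^{\gamma n}$ times as many columns. As $R$ runs over $[R_s,\infty)$, this covers all distortions sufficiently close to $1$.

\section{Related Works}\label{sec:related}
\subsection{Bounds for RIP Constants}
Upper bounds for Gaussian RIP constants with explicit numerical values were developed in \cite{BCT,BT}. The lower bound of \cite{LXG} comes from a test vector supported on one column and on the $s-1$ columns most correlated with it. Cai, Jiang and Li \cite{CJL} found the first-order asymptotics for small distortion and fixed or slowly growing $s$.

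For fixed $s$ and $N=e^{Rn}$, Dong, Jiang, Pham and Yao \cite[Theorem 6]{DJPY} identified the limit of the set of $s\times s$ Gram matrices, for i.i.d.\ sub-Gaussian entries. For $\mathcal N(0,1/n)$ entries, $\lambda_s^+$ tends to the larger root of $\lambda-1-\log\lambda=2sR$, and the same limit set gives the smaller root for $\lambda_s^-$. Thus $\sigma_s$ is of order $e^{-sR}$.

The best constants over all matrices were studied by Sarvotham and Baraniuk \cite{SB}, whose question is the closest to ours. For $s=2$ they derived a packing bound and a covering bound. The latter is the Chabauty--Shannon--Wyner bound, and Proposition~\ref{prop:gv} is its routine extension to larger $s$. Packing arguments of the kind used in \cite{FPRU,DIPW} apply at every order. Indeed, the sums of $\lfloor s/2\rfloor$ distinct columns of a normalized matrix are $\sigma_s$-separated, so that $\binom N{\lfloor s/2\rfloor}\le(1+s/\sigma_s)^n$. Table~\ref{tab} collects these estimates.

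\begin{table}[ht]
\centering
\caption{Size of $\sigma_s$, up to factors depending only on $s$, for $N=e^{Rn}$ with $R$ large and $n\to\infty$.}\label{tab}
\medskip
\renewcommand\arraystretch{1.25}
\begin{tabular}{lcc}
\hline
& order $s$ & order $3$\\ \hline
Gaussian matrix & $e^{-sR}$ & $e^{-3R}$\\
GV bound (attained) & $e^{-(s-1)R}$ & $e^{-2R}$\\
Theorem~\ref{thm:constr} (attained) & & $e^{-R}R^{-1}$\\
Theorem~\ref{thm:lower} (cannot be exceeded) & & $e^{-R}R^{-1/4}\sqrt{\log R}$\\
Sphere packing (cannot be exceeded) & $e^{-\lfloor s/2\rfloor R}$ & $e^{-R}$\\ \hline
\end{tabular}
\end{table}

The GV and packing exponents agree for $s=2$ and differ from $s=3$ on. This leaves two questions, for which we know no earlier answer in this regime.
\begin{itemize}
\item \emph{Can any matrix exceed the GV bound by an exponential factor?}
\item \emph{At the first order where the two exponents differ, which one is correct?}
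\end{itemize}
Theorem~\ref{thm:all} answers the first, and Theorems~\ref{thm:constr} and~\ref{thm:lower} answer the second.

\subsection{Codes and Sets Without Collinear Triples}
Over finite fields, Yekhanin and Dumer \cite{YD} exceeded the GV bound for long codes of fixed distance. Their codes are an ingredient of Theorem~\ref{thm:all}. We transfer them to $\R^n$ through a random linear code, as in Loeliger's lattice ensembles \cite{Loe}. Ordentlich and Polyanskiy \cite{OP} used a similar concatenation to decode unweighted sums of codewords. Such arguments control integer combinations, whereas the RIP concerns all real ones. Lemma~\ref{lem:det} bridges the two.

At order three, the task is to find many points of which no three are nearly collinear. Theorem~\ref{thm:constr} applies Behrend's use of strict convexity \cite{Beh} at every dyadic scale. The scales are separated by padded random partitions, as in the metric Ramsey theorem of Mendel and Naor \cite{MN}. In Theorem~\ref{thm:lower} we use entropy to select a scale at which the columns look uniformly spread. This is a familiar device in fractal geometry; see \cite{HS}.

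\section{Proof of Theorem~\ref{thm:constr}}\label{sec:constr}
Put $J=\lceil R/\log2\rceil+6$, $m=n-J-2$ and $r=2^{-J}$. For large $R$ we have $J\le2R$, hence $m\ge1$ and $J^2\le4n$. Let $D_j=2^{-j}$ for $0\le j\le J$.

\subsection{The Construction}
Take a maximal $r$-separated subset of the unit ball of $\R^m$. By volume it has at least $r^{-m}$ points. For each $j=1,\dots,J$, draw independently an infinite sequence of i.i.d.\ uniform points in the ball of radius $2$. Let $c_j(x)$ be the first point of the $j$-th sequence within distance $D_j$ of $x$. Keep $x$ if
\[
\|x-c_j(x)\|\le(1-1/J)D_j\qquad\text{for } j=1,\dots,J.
\]
Since $c_j(x)$ is uniform in the ball of radius $D_j$ about $x$, this has probability $(1-1/J)^{mJ}\ge4^{-m}$. Fix an outcome for which the set $X$ of kept points satisfies
\[
|X|\ge2^{(J-2)m}\ge2^{(J-2)n-J^2}\ge2^{(J-6)n}\ge e^{Rn}.
\]
Put also $c_0(x)=0$. For $x,y\in X$ and every $j$,
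\begin{equation}\label{eq:same}
\|x-y\|\le D_j/J\quad\Longrightarrow\quad c_j(x)=c_j(y).
\end{equation}
Indeed, for $j\ge1$ the point $c_j(x)$ is then within $D_j$ of $y$. So $c_j(y)$ comes no later than $c_j(x)$ in the sequence, and the reverse holds by symmetry.

To $x\in X$ we assign the vector
\[
b_x=\Big(1,\ x,\ \frac{\|x-c_0(x)\|^2}{D_0},\ \dots,\ \frac{\|x-c_J(x)\|^2}{D_J}\Big)\in\R^n .
\]
The coordinate of level $j$ is at most $D_j$, so $1\le\|b_x\|\le2$. The columns of $\Phi$ are the vectors $b_x/\|b_x\|$.

\subsection{Lower Bound of $\sigma_3$}
Let $x_1,x_2,x_3\in X$ be distinct and write $b_i=b_{x_i}$. We claim that for $t\in[1/2,1]$,
\begin{equation}\label{eq:conv}
E:=\|tb_1+(1-t)b_2-b_3\|\ge\frac r{48J}.
\end{equation}
We may assume $E\le r/2$. Put $p=tx_1+(1-t)x_2$ and $\rho=\|x_1-x_2\|\ge r$. Then $\|p-x_3\|\le E$. Hence the three points have diameter at most $2\rho$, and
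\begin{equation}\label{eq:side}
(1-t)\rho=\|p-x_1\|\ge r-E\ge r/2 .
\end{equation}
Let $j$ be the largest index with $D_j\ge2J\rho$, or $j=0$ if there is none. As $D_J=r<2J\rho$, in both cases $D_j\le4J\rho$. By \eqref{eq:same} and the definition of $c_0$, the three points have the same center $c$ at level $j$. They and $p$ lie within $D_j$ of $c$. Therefore
\begin{align*}
t(1-t)\rho^2&=t\|x_1-c\|^2+(1-t)\|x_2-c\|^2-\|p-c\|^2\\
&\le D_jE+\|x_3-c\|^2-\|p-c\|^2\le3D_jE\le12J\rho E .
\end{align*}
The left side is at least $r\rho/4$ by \eqref{eq:side}, and \eqref{eq:conv} follows.

Up to order and sign, a vector $w\in\R^3$ with zero sum equals $\omega(t,1-t,-1)$ with $t\in[1/2,1]$ and $\omega\ge\|w\|/\sqrt2$. So $\|\sum w_ib_i\|\ge c\|w\|r/J$ for such $w$.

Now let $v\in\R^3$ be any unit vector, and suppose that $E'=\|\sum v_ib_i\|\le1/2$. The first coordinate gives $|\sum v_i|\le E'$. Subtracting $\sum v_i$ from $v_1$ gives a zero-sum vector $w$ with $\|w\|\ge1/2$ and $\|\sum w_ib_i\|\le3E'$. Thus $E'\ge cr/J$. Normalizing the columns costs at most a factor $2$, so $\sigma_3(\Phi)\ge cr/J\ge ce^{-R}/R$. \qed

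\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We pick two nearby columns $x,x'$ and follow the line through them for a distance much greater than $\|x'-x\|$. For a suitable choice of this distance, the line passes close to a third column.

Write $\sigma=\sigma_3(\Phi)$ and let $R$ be large. We may assume $\sigma\ge e^{-R}/R$. The columns form a $\sigma$-separated set $X$, so $N\le(3/\sigma)^n$ and $\sigma\le3e^{-R}$. Let $F(w)$ be the distance from $w$ to $X$. For distinct $a,a'\in X$ and $K\ge2$,
\begin{equation}\label{eq:far}
F\big(a+K(a'-a)\big)\ge(K-1)\sigma\ge K\sigma/2 .
\end{equation}
This is because, for any $a''\in X$, the vector $(1-K)a+Ka'-a''$ is a combination of at most three columns whose coefficient vector has norm at least $K-1$. Put
\[
r=7e^{-R},\qquad \varepsilon=\frac{\log^2R}R,\qquad L=\lceil\varepsilon^{-1/2}\rceil .
\]
Let $x$ be uniform on $X$. Each of $g,g_0,g_1,g_2$ below is a fresh $\mathcal N(0,I/n)$ vector.

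\subsection{Choice of the Pair}
Call $x+T^{-1/2}g$ an observation of $x$ with precision $T$. Let $M(T)$ be the mean squared error of the conditional expectation of $x$ given such an observation. The function $M$ is non-increasing and $M(T)\le1/T$. Several observations with independent noises have the same error as one observation with the sum of their precisions.

Dividing $[r^{-2},2r^{-2}]$ into $L$ equal parts, we find $T$ in this interval with
\begin{equation}\label{eq:T}
M(T)-M\Big(T+\frac1{Lr^2}\Big)\le\frac{r^2}L .
\end{equation}
Let $y_0=x+T^{-1/2}g_0$. Draw $x'$ from the conditional law of $x$ given $y_0$, conditionally independently of $x$, and put $u=x'-x$. Then $\E\|u\|^2=2M(T)\le2r^2$.

The two columns are distinct with probability at least $1/2$. To see this, let $p(\cdot\,|a)$ be the density of $y_0$ given $x=a$. For a unit vector $a$ we have $T\|w-a\|^2\ge\frac T{1+T}\|w\|^2-1$, and so
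\begin{equation}\label{eq:distinct}
\PP(x'=x)\le\frac1N\int\max_{a\in X}p(w|a)\,dw\le\frac{(e(1+T))^{n/2}}N\le2^{-n}.
\end{equation}

Let $U$ be a nearest point to $u$ in the lattice $\frac r{R\sqrt n}\Z^n$, so that $\|U-u\|\le r/R$. Its integer coordinate vector $Z$ has $\E\|Z\|^2\le6nR^2$. Add to $Z$ a uniform point of the centered unit cube and compare with a Gaussian vector of the same second moment. This gives
\begin{equation}\label{eq:HU}
H(U)\le\frac n2\log\big(2\pi e(6R^2+1)\big)\le Cn\log R .
\end{equation}

\subsection{Choice of the Scale}
The function $S(t)=h(x+tg\mid U)$ is non-decreasing, and $S(1)\le\frac n2\log(4\pi e/n)$. A ball of radius $(j+1)\sigma$ contains at most $(2j+3)^n$ points of $X$. Hence the density of $x+\sigma g$ is everywhere at most
\[
\frac1N\Big(\frac n{2\pi\sigma^2}\Big)^{n/2}\sum_{j\ge0}(2j+3)^ne^{-nj^2/2}
\le\frac{C^nn^{n/2}}{N\sigma^n}\le(CR)^nn^{n/2}.
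\]
Since $S(\sigma)\ge h(x+\sigma g)-H(U)$, it follows from \eqref{eq:HU} that $S(1)-S(\sigma)\le Cn\log R$.

The numbers $R^{-j}$ with $0\le j\le R/(2\log R)$ lie in $[e^{-R/2},1]\subset[\sigma,1]$. So one of them, say $D$, satisfies
\[
S(D)-S(D/R)\le C\varepsilon n .
\]
Define
\[
\Delta=D\sqrt{1-R^{-2}},\qquad \tilde x=x+\frac DRg_1,\qquad y=\tilde x+\Delta g_2 .
\]
The relative entropy of the law of $\tilde x$ given $(y,U)$ with respect to $\mathcal N(y,\Delta^2I/n)$ has expectation
\[
h(\Delta g_2)-h(\tilde x\mid y,U)=h(y\mid U)-h(\tilde x\mid U)=S(D)-S(D/R).
\]
Apply Lemma~\ref{lem:transport} (Appendix~\ref{app:prob}) conditionally on $(y,U)$, and then Jensen's inequality. For every function $\varphi(w,U)$ that is $1$-Lipschitz in $w$, we obtain
\begin{equation}\label{eq:gauss}
\big|\E\varphi(\tilde x,U)-\E\varphi(y+\Delta g,U)\big|\le C\Delta\sqrt\varepsilon .
\end{equation}

\subsection{Extending the Line}
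Put $K=\Delta/(r\sqrt{3L})$. Since $D\ge e^{-R/2}$, we have $K\ge2$ for large $R$. We claim that
\begin{equation}\label{eq:shift}
\big|\E F(y+\Delta g+Ku)-\E F(y+\Delta g)\big|\le\frac{2Kr}{\sqrt L}.
\end{equation}
Let $z=\Delta g+Ku$. Given $y$, the law of $z$ has a density with respect to $\mathcal N(0,\Delta^2I/n)$. The gradient of the logarithm of this density is $(nK/\Delta^2)\,\E[u\mid y,z]$. By Lemma~\ref{lem:transport}, the left side of \eqref{eq:shift} is at most $K$ times the $L^2$ norm of $\E[u\mid y,z]$.

To bound this norm, write $g=(g_3-g_4)/\sqrt2$ with independent $\mathcal N(0,I/n)$ vectors $g_3,g_4$. Then $z=K(z'-z'')$, where
\[
z'=x'+\frac{\Delta}{\sqrt2K}g_3,\qquad z''=x+\frac{\Delta}{\sqrt2K}g_4 .
\]
These are observations of $x'$ and $x$ with precision $2/(3Lr^2)$. The vector $y$ is a further observation of $x$, with precision $D^{-2}\le1/(3Lr^2)$. Given $y_0$, the pair $(x',z')$ is independent of $(x,y,z'')$, and $x,x'$ have the same mean. Hence
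\[
\E[u\mid y_0,y,z',z'']=\big(\E[x'\mid y_0,z']-\E[x'\mid y_0]\big)-\big(\E[x\mid y_0,y,z'']-\E[x\mid y_0]\big).
\]
The squared $L^2$ norm of each bracket is the decrease in mean squared error caused by the additional observations. By \eqref{eq:T} it is at most $r^2/L$. Conditioning on $(y,z)$ alone can only reduce the $L^2$ norm, and \eqref{eq:shift} follows.

We now pass through the sequence
\[
x+Ku,\quad \tilde x+KU,\quad y+\Delta g+KU,\quad y+\Delta g+Ku,\quad y+\Delta g,\quad \tilde x,\quad x
\]
and follow the expectation of $F$. The first, third and sixth steps use that $F$ is $1$-Lipschitz. The second and fifth use \eqref{eq:gauss}, and the fourth uses \eqref{eq:shift}. As $F(x)=0$ and $\Delta=Kr\sqrt{3L}$,
\[
\E F(x+Ku)\le\frac{2D}R+\frac{2Kr}R+C\Delta\sqrt\varepsilon+\frac{2Kr}{\sqrt L}\le CKr\varepsilon^{1/4}.
\]
By \eqref{eq:far} and \eqref{eq:distinct}, the left side is at least $K\sigma/4$. Thus $\sigma\le Cr\varepsilon^{1/4}$, which is the assertion. \qed

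\section{Proof of Proposition~\ref{prop:gv}}\label{sec:gv}
We prove two lemmas in the stronger form needed for Theorem~\ref{thm:all}. Call a vector of $\R^s$ \emph{flat} if all its entries are $\pm s^{-1/2}$. Let $d(v)$ be the distance from $v$ to the set of flat vectors.

\begin{lem}\label{lem:det}
Let $G$ be a positive definite $s\times s$ matrix with unit diagonal, let $v$ be a unit vector, and put $\lambda=v^{\rm T}Gv$. Then $\det G\le f_s(\lambda)$. If $\lambda\le1$, then
\[
\det G\le f_s(\lambda)\exp\Big(-\frac{(1-\lambda)^2d(v)^2}{2s^2}\Big).
\]
\end{lem}

\begin{proof}
Put $\mu=(s-\lambda)/(s-1)$ and $G_0=\mu I+(\lambda-\mu)vv^{\rm T}$. Then $\det G_0=f_s(\lambda)$, and $Q=G_0^{-1/2}GG_0^{-1/2}$ has trace $s$. On $(0,s]$ we have $\log t\le t-1-(t-1)^2/(2s)$. Applying this to the eigenvalues of $Q$ gives
\[
\det G\le f_s(\lambda)\exp\big(-\|Q-I\|_{\rm F}^2/(2s)\big).
\]
If $\lambda\le1$, then $\mu\ge1$ is the largest eigenvalue of $G_0$, so $\|Q-I\|_{\rm F}\ge\|G-G_0\|_{\rm F}/\mu$. The diagonal entries of $G-G_0$ are $(\mu-\lambda)(v_i^2-1/s)$. It remains to note that $(\mu-\lambda)/\mu\ge1-\lambda$ and $|v_i^2-1/s|\ge s^{-1/2}\big||v_i|-s^{-1/2}\big|$.
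\end{proof}

\begin{lem}\label{lem:delete}
Fix $s\ge2$ and $0<R'<\bar R<R''$. For each $n$, consider a family of random unit vectors in $\R^n$, each of which may be discarded. Suppose that
\begin{itemize}
\item any $s$ of the outcomes are independent;
\item each vector, given that it is retained, is uniform on the sphere;
\item the expected number of retained vectors is $\mu=e^{\bar Rn+o(n)}$.
\end{itemize}
With probability tending to $1$, there are at least $e^{R'n}$ retained vectors of which any $s$ have Gram determinant at least $e^{-2(s-1)R''}$.
\end{lem}

\begin{proof}
By Gram--Schmidt, the Gram determinant of $s$ independent uniform unit vectors is a product of independent variables $B_i\sim{\rm Beta}(\frac{n-i+1}2,\frac{i-1}2)$, $2\le i\le s$. We have
\[
\E B_i^{-(n-s)/2}=\frac{\Gamma(\frac{s-i+1}2)\,\Gamma(\frac n2)}{\Gamma(\frac s2)\,\Gamma(\frac{n-i+1}2)}\le C_sn^{s/2}.
\]
By Markov's inequality, the expected number of retained $s$-tuples with too small a determinant is at most $\mu^sn^{C_s}e^{-(s-1)R''(n-s)}=o(\mu)$. By Chebyshev's inequality, at least $\mu/2$ vectors are retained with probability tending to $1$. Delete one vector from each bad tuple.
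\end{proof}

To prove Proposition~\ref{prop:gv}, apply Lemma~\ref{lem:delete} with $R''=R$ to independent uniform uni vectors. The bounds on $\lambda_s^\pm$ follow from the first inequality of Lemma~\ref{lem:det}. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{sec:all}
By Lemma~\ref{lem:det}, only nearly flat vectors can come close to the value $\alpha_s^-$ in the GV bound. It is therefore enough to keep the signed sums of $s$ columns away from zero while preserving the determinant bound. This is possible because Lemma~\ref{lem:delete} needs only $s$-wise independence.

\subsection{Matrices With No Short Signed Sum}
\begin{lem}\label{lem:sum}
Fix $s\ge3$ and $0<R'<R''$, and put $\eta=\frac1{10}e^{-\beta(R''+1)}$. For all large $n$ there is a normalized $n\times N$ matrix with $N\ge e^{R'n}$ and the following property. Any $s$ distinct columns $a_1,\dots,a_s$ have Gram determinant at least $e^{-2(s-1)R''}$, and $\|\sum\pm a_i\|\ge\eta$ for every choice of signs.
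\end{lem}

\begin{proof}
Fix $\bar R\in(R',R'')$ and a prime $q\ge2s/\eta$. By the prime number theorem there are primes $m=m(n)$ with $q^m=2^ne^{\bar Rn+o(n)}$. Lemma~\ref{lem:yd} (Appendix~\ref{app:code}) provides $q^m$ vectors $p_x\in\F_q^\nu$ with $\nu\le\beta m+2$, any $s$ of which are linearly independent. For large $n$ we have $q^\nu\le e^{\beta(R''+1)n}=(10\eta)^{-n}$.

Let $B$ be a uniformly random $n\times\nu$ matrix over $\F_q$, and let the $\xi_x$ be independent and uniform on $[0,1)^n$. The points
\[
\theta_x=(Bp_x+\xi_x)/q\in\R^n/\Z^n
\]
are uniform on the torus, and any $s$ of them are independent. Independently for each $x$, choose a representative $w_x\in\R^n$ of $\theta_x$, giving each representative $w$ the probability $2^{-n}e^{-\pi\|w\|^2}$. With the remaining probability, discard $x$. This rule is legitimate because $\sum_{j\in\Z}e^{-\pi(t+j)^2}\le2$ for all real $t$. Each $x$ survives with probability $2^{-n}$, and then $w_x$ has the Gaussian density $e^{-\pi\|w\|^2}$.

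Put $\rho=\sqrt{n/(2\pi)}$, and discard $x$ also if $|\|w_x\|-\rho|>1$. This has conditional probability at most ${\rm Var}(\|w_x\|^2)/\rho^2=1/\pi$. The remaining vectors $a_x=w_x/\|w_x\|$ satisfy the hypotheses of Lemma~\ref{lem:delete}.

It remains to bound the signed sums. For $p\in\F_q^\nu\setminus\{0\}$, the point $Bp/q$ is uniform on the grid $(q^{-1}\Z/\Z)^n$. The probability that it lies within $\eta\sqrt n$ of zero is at most the volume of a ball of radius $(\eta+1/q)\sqrt n$. That volume is at most
\[
\big(\sqrt{2\pi e}\,(\eta+1/q)\big)^n\le(5\eta)^n .
\]
So with probability at least $1-2^{-n}$ this happens for no $p\ne0$. For distinct $x_1,\dots,x_s$ we have $\sum\pm p_{x_i}\ne0$. If these indices are retained, it follows that
\[
\Big\|\sum\pm w_{x_i}\Big\|\ge\eta\sqrt n-\frac{s\sqrt n}q\ge\frac{\eta\sqrt n}2 .
\]
Since $\|\rho a_x-w_x\|\le1$, we get $\|\sum\pm a_{x_i}\|\ge(\eta\sqrt n/2-s)/\rho\ge\eta$ for large $n$. Now select the columns by Lemma~\ref{lem:delete}.
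\end{proof}

\subsection{Comparison With the GV Bound}
Write $\alpha^\pm=\alpha_s^\pm(R)$. For a parameter $\eta\in(0,1]$ to be chosen, put
\[
\tau=\frac{\eta^2}{96s^4},\qquad \gamma=\frac\tau{4(s-1)} .
\]
Let $\Phi$ be a normalized matrix whose $s\times s$ Gram determinants are all at least
\[
e^{-2(s-1)(R+2\gamma)}=e^{-\tau}f_s(\alpha^\pm).
\]
Regard $v\in\Psi_s$ as a vector of $\R^s$, indexed by $s$ columns that contain its support. If $R$ is large in terms of $s$, then
\begin{equation}\label{eq:nonflat}
d(v)\ge\frac\eta{2s}\quad\Longrightarrow\quad\|\Phi v\|^2\ge e^{2\tau}\alpha^- .
\end{equation}
Indeed, by \eqref{eq:alpha} we need only consider $\lambda=\|\Phi v\|^2\le1/2$. The exponential factor in Lemma~\ref{lem:det} is then at most $e^{-3\tau}$, so $f_s(\lambda)\ge e^{2\tau}f_s(\alpha^-)$. On $(0,1]$, $f_s$ increases and $f_s(\lambda)/\lambda$ decreases. This gives \eqref{eq:nonflat}.

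In both cases below we obtain a matrix with $\lambda_s^-\ge e^\tau\alpha^-$ and $\lambda_s^+\le e^\tau\alpha^+$, which suffices.

\emph{Even $s$.} Take $\eta=\frac1{10}e^{-\beta(R+2)}$, so that $\gamma=c_se^{-2\beta R}$. Let $\Phi$ come from Lemma~\ref{lem:sum} with $R'=R+\gamma$ and $R''=R+2\gamma\le R+1$. Its signed sums have norm at least $\eta$. If $d(v)<\eta/(2s)$, then
\[
\|\Phi v\|\ge\frac\eta{\sqrt s}-\sqrt s\,d(v)\ge\frac\eta{2\sqrt s}.
\]
Because $\beta<s-1$, \eqref{eq:alpha} shows that $\eta^2/(4s)\ge e^\tau\alpha^-$ for large $R$. Together with \eqref{eq:nonflat}, this gives $\lambda_s^-\ge e^\tau\alpha^-$.

For the upper side, Lemma~\ref{lem:det} gives $f_s(\lambda_s^+)\ge e^{-\tau}f_s(\alpha^+)$. The function $\lambda f_s(\lambda)$ decreases on $[2,s]$, and $\alpha^+\ge2$ for large $R$. Hence $\lambda_s^+\le e^\tau\alpha^+$.

\emph{Odd $s$.} Here a constant row can replace the code. Take $\eta=1$, so that $\gamma=c_s$. For large $n$, Proposition~\ref{prop:gv} gives a matrix $\Phi$ with $n-1$ rows, at least $e^{(R+\gamma)n}$ columns, and the determinant bound above. Put $t=1-e^{-\tau}$. Multiply $\Phi$ by $\sqrt{1-t}$ and append a row with all entries $\sqrt t$. The new matrix $\Phi'$ is normalized, and
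\begin{equation}\label{eq:row}
\|\Phi'v\|^2=(1-t)\|\Phi v\|^2+t\Big(\sum_iv_i\Big)^2 .
\end{equation}
An odd number of signs cannot sum to zero, so
\begin{equation}\label{eq:odd}
\Big|\sum_iv_i\Big|\ge\frac1{\sqrt s}-\sqrt s\,d(v).
\end{equation}
If $d(v)<1/(2s)$, then \eqref{eq:row} is at least $t/(4s)$, which exceeds $e^\tau\alpha^-$ for large $R$. Otherwise \eqref{eq:nonflat} shows that it is at least $e^\tau\alpha^-$. Finally, $\lambda_s^+(\Phi')\le s\le e^\tau\alpha^+$ for large $R$, by \eqref{eq:alpha}. \qed

\section{Discussions}\label{sec:disc}
We have not optimized the threshold $R_s$. For odd orders, the lower RIP constant can already be improved once the GV value of $\delta_s^-$ exceeds $1-1/s$. At order three this means $\delta_3^->2/3$.

\begin{prop}
Let $s\ge3$ be odd and suppose that $\alpha_s^-(R)<1/s$. Then there is $\gamma>0$ such that, for all large $n$, some normalized $n\times N$ matrix with $N\ge e^{(R+\gamma)n}$ has $\lambda_s^-\ge\alpha_s^-(R)$.
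\end{prop}

\begin{proof}
Write $\alpha=\alpha_s^-(R)$ and fix $b\in(\alpha,1/s)$. By \eqref{eq:odd} there is $d_0>0$ such that $(\sum v_i)^2\ge b$ whenever $d(v)\le d_0$. Take $\Phi$ as in the odd case above, with Gram determinants at least $e^{-2(s-1)(R+2\gamma)}$. By Lemma~\ref{lem:det} there is $b'>\alpha$ such that, for all small $\gamma$, $d(v)\ge d_0$ implies $\|\Phi v\|^2\ge b'$. Use \eqref{eq:row} with $t=1-\alpha/b'$. For $d(v)\ge d_0$ it is at least $\alpha$. For $d(v)\le d_0$ it is at least $(1-t)\alpha_s^-(R+2\gamma)+tb$, which exceeds $\alpha$ when $\gamma$ is small.
\end{proof}

Several gaps remain. At order three we have only placed the coefficient of $\log k$ in Corollary~\ref{cor} between $1/4$ and $1$. For $s\ge4$, Theorem~\ref{thm:all} raises the rate $R$ but does not change the order $e^{-(s-1)R}$ of $\sigma_s$. We do not know whether the coefficient $s-1$ can be lowered toward the packing value $\lfloor s/2\rfloor$. Our constructions are probabilistic, and they say nothing about small $\delta$ or about orders that grow with $n$.

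\section{Conclusion}
At any fixed order $s\ge3$ and distortion close enough to $1$, Gaussian lower bounds for RIP constants do not limit general matrices, and neither does the GV bound. At order three the packing exponent is the correct one. For $R$ large and $n\ge R^2$, the best value of $\sigma_3$ over normalized matrices with $e^{Rn}$ columns is $e^{-R}R^{-\Theta(1)}$.

\appendix
\section{Appendix: The Yekhanin--Dumer Codes}\label{app:code}
The following result and its argument are from \cite{YD}. We include the proof for completeness.

\begin{lem}\label{lem:yd}
Let $s\ge3$, and let $q>s$ and $m>(s-2)!$ be primes. Put $m'=\lceil m/(s-1)\rceil$ and $\nu=1+(s-2)m+m'$. Then $\F_q^\nu$ contains $q^m$ vectors any $s$ of which are linearly independent.
\end{lem}

\begin{proof}
Define $P:\F_{q^m}\to\F_{q^{m'}}$ as an $\F_q$-linear injection into $\F_{q^{m'(s-1)}}$ followed by the field norm. For $a,b\in\F_{q^m}$ with $b\ne0$, $P(a+tb)$ is a polynomial in $t\in\F_q$ of degree $s-1$, with leading coefficient $P(b)\ne0$. For $x\in\F_{q^m}$ put
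\[
p_x=(1,x,\dots,x^{s-2},P(x))\in\F_q^\nu .
\]
Suppose that $\sum_{i=1}^s\zeta_ip_{x_i}=0$ with distinct $x_i$ and $\zeta\in\F_q^s\setminus\{0\}$. By Vandermonde's determinant, no $\zeta_i$ is zero. Put $t_i=(x_i-x_s)/(x_{s-1}-x_s)$. Then $\sum_i\zeta_it_i^j=0$ for $0\le j\le s-2$, so $(t_1,\dots,t_{s-2})$ solves
\[
\sum_{i\le s-2}\zeta_it_i^j=-\zeta_{s-1},\qquad j=1,\dots,s-2 .
\]
The Jacobian $(j\zeta_it_i^{j-1})$ is non-singular there. By B\'ezout's theorem, the system has at most $(s-2)!$ such solutions. They are permuted by the Frobenius map, and the orbit of ours has size $1$ or $m$. Since $m>(s-2)!$, the size is $1$ and all $t_i$ lie in $\F_q$. The last block of the relation now reads $P(x_{s-1}-x_s)\sum_i\zeta_it_i^{s-1}=0$. Vandermonde's determinant then forces $\zeta=0$, a contradiction.
\end{proof}

\section{Appendix: A Tool from Probability Theory}\label{app:prob}
The first inequality below follows from Talagrand's transportation inequality \cite{Tal}. The second is the Gaussian logarithmic Sobolev inequality \cite{Gro}.

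\begin{lem}\label{lem:transport}
Let $\mu_0=\mathcal N(a,t^2I)$, and let $\mu$ be a probability measure with a smooth positive density $\psi$ with respect to $\mu_0$. For every $1$-Lipschitz function $\varphi$,
\[
\Big(\int\varphi\,d\mu-\int\varphi\,d\mu_0\Big)^2\le2t^2\int\log\psi\,d\mu\le t^4\int\|\nabla\log\psi\|^2\,d\mu .
\]
\end{lem}

\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{LXG} G. Li, X. Xu, and Y. Gu, ``Lower bound for RIP constants and concentration of sum of top order statistics,'' arXiv:1907.06054, 2019.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol.~26, 2010.
\bibitem{DJPY} Z. Dong, T. Jiang, T. Pham, and J. Yao, ``Extreme principal minors of Wishart and deformed GOE matrices,'' arXiv:2608.13154, 2026.
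\bibitem{BCT} J. D. Blanchard, C. Cartis, and J. Tanner, ``Compressed sensing: How sharp is the restricted isometry property?'' \emph{SIAM Rev.}, vol.~53, 2011.
\bibitem{BT} B. Bah and J. Tanner, ``Bounds of restricted isometry constants in extreme asymptotics: Formulae for Gaussian matrices,'' arXiv:1207.4883, 2012.
\bibitem{CJL} T. T. Cai, T. Jiang, and X. Li, ``Asymptotic analysis for extreme eigenvalues of principal minors of random matrices,'' arXiv:1905.08757, 2019.
\bibitem{SB} S. Sarvotham and R. G. Baraniuk, ``Deterministic bounds for restricted isometry of compressed sensing matrices,'' arXiv:1103.3316, 2011.
\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, ``Lower bounds for sparse recovery,'' in \emph{Proc. SODA}, 2010.
\bibitem{YD} S. Yekhanin and I. Dumer, ``Long nonbinary codes exceeding the Gilbert--Varshamov bound for any fixed distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
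\bibitem{Loe} H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{OP} O. Ordentlich and Y. Polyanskiy, ``Low complexity schemes for the random access Gaussian channel,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{Beh} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, 1946.
\bibitem{MN} M. Mendel and A. Naor, ``Ramsey partitions and proximity data structures,'' \emph{J. Eur. Math. Soc.}, vol.~9, 2007.
\bibitem{HS} M. Hochman and P. Shmerkin, ``Local entropy averages and projections of fractal measures,'' \emph{Ann. of Math.}, vol.~175, 2012.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{Gro} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.
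\end{thebibliography}

\end{document}
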